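\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\g}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Implicit regularization by projected noise across singular orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider Langevin dynamics whose noise has strength $\alpha$ normal to the orbits of a compact group and strength $\beta$ along them. Menon, Stromme and Vacher showed that it has the same marginals as isotropic Langevin dynamics penalized by the log volume of the orbit. They assume that $\alpha=\beta$ near the singular orbits, which are the points that the penalty favors most. We remove this assumption for every compact orthogonal group and every $\beta\geq0$. We also settle their question on the fully projected dynamics, $\beta=0$. From regular initial points it is well posed if and only if no singular stratum has codimension one in the orbit space. In either case its invariant solutions converge to the Gibbs density divided by the orbit volume.
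\end{abstract}

\section{Introduction}

An over-parameterized model often has continuous families of parameters that compute the same function. A stochastic gradient has no component along such a family, so the noise in training is degenerate in a way dictated by the architecture. Menon, Stromme and Vacher~\cite{MSV} proposed a diffusion model of this degeneracy and found that it regularizes the loss.

\paragraph*{Projected noise and orbit volume.}
Let $G\subset O(d)$ be a closed group preserving a loss $f$. Write $\mc O_x$ for the orbit of $x$, $Q_x$ for the orthogonal projection onto $T_x\mc O_x$, and $P_x=I-Q_x$. The two equations compared in~\cite{MSV} are
\begin{align}
dX_t&=-\nabla f(X_t)\,dt+\sqrt2\,(\alpha P+\beta Q)(X_t)\,dB_t,\label{X}\\
dY_t&=-\big(\nabla f+(\alpha^2-\beta^2)\nabla\log\vol\mc O\big)(Y_t)\,dt+\sqrt2\,\alpha(Y_t)\,dB_t.\label{Y}
\end{align}
Their Theorem~3 states that $X_t$ and $Y_t$ have the same law if the initial law is invariant and $\alpha-\beta$ has compact support disjoint from the singular orbits.

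The support condition hides the discontinuities of $P$ and the poles of $\nabla\log\vol\mc O$. It therefore switches the regularizer off where it is strongest. It also excludes all constants $\alpha\neq\beta$, including the case $\alpha=1$, $\beta=0$ that motivates the model. For that case, \cite[Section~3.2]{MSV} predicts the stationary density $e^{-f}/\vol\mc O$ and leaves well-posedness for general $G$ open.

\paragraph*{Main contribution.}
Theorem~\ref{main} proves the equivalence with no support condition, for all $G$ and all $\beta\geq0$. It holds for all time, even when the dynamics hit singular orbits. Without invariance of the initial law, we show that the orbits of $X$ and $Y$ still have the same law as processes.

Well-posedness is decided by the \emph{walls}, the singular strata of codimension one in $\R^d/G$. Let $k$ be the smallest drop in orbit dimension at a wall. For constant $\alpha,\beta$ and a regular initial point, we obtain the following classification.
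\begin{center}
\begin{tabular}{ll}
\hline
Regime & Equation~\eqref{X}\\
\hline
no walls, or $k\beta^2\geq\alpha^2$ & pathwise unique strong solution\\
$0<k\beta^2<\alpha^2$ & weak solution, unique in law, never strong\\
$\beta=0$ and there is a wall & several laws, all with the same orbit process\\
\hline
\end{tabular}
\end{center}
Corollary~\ref{equilibrium} confirms the predicted stationary density and proves convergence to it.

\paragraph*{Organization of the paper.}
Section~\ref{s:prelim} defines walls and our notions of solution. Section~\ref{s:main} contains the results and examples. Section~\ref{s:overview} reduces the main theorem to five statements. These and the remaining results are proved in the appendices.

\paragraph*{Related work.}
The closest work is~\cite{MSV}. We take from it the model, the agreement of the two generators on invariant functions, and the cutoff dynamics that we use as approximations. The mean curvature drift on a quotient goes back to~\cite{Carne,Pauwels}. Singular orbits have been studied for particular actions. Le~\cite{Le} treats shape spaces. Huang, Inauen and Menon~\cite{HIM} solve~\eqref{X} on Hermitian matrices, with $f=0$ and constant $\alpha,\beta$, up to the first eigenvalue collision. C\'epa and L\'epingle~\cite{CL} continue the eigenvalues through collisions. In a related matrix model, Allez and Guionnet~\cite{AG} show that the colliding eigenvectors become uniformly distributed as the first collision approaches.

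Measurable uniformly elliptic coefficients need not give uniqueness in law~\cite{Nad}. They do when the discontinuities form a countable set with at most one cluster point~\cite{CEF}, which covers~\eqref{X} for the rotation group and constant $\alpha,\beta>0$. Boutiah and Kinzebulatov~\cite{BK} construct strong solutions for nondegenerate diffusion matrices whose derivatives have a small form bound. In our setting the discontinuities can be large and fill a stratified set, and the matrix can be degenerate.

Several ideas below have precedents. Logarithmic test functions for non-collision are due to McKean. Uniqueness in law through rapid spinning of an angle is classical; see~\cite{CR} for a recent use. Conditioning a weak solution on a driving noise is in the spirit of~\cite{LJR}. Disproving pathwise uniqueness by a limit of perturbed pairs goes back to Barlow~\cite{Barlow}. The non-uniqueness at $\beta=0$ is of the kind seen in Walsh's Brownian motion~\cite{Walsh}.

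\paragraph*{Notation.}
We write $\mc L(X)$ for the law of $X$, $\Pi_V$ for the orthogonal projection onto $V$, and $\g,\g_x$ for the Lie algebras of $G$ and of the stabilizer $G_x$. Matrices carry the Frobenius inner product. Constants $C<\infty$ and $\kappa>0$ may change from line to line. We fix a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.

\section{Preliminaries}\label{s:prelim}

The following is in force throughout.
\begin{assumption}\label{ass}
The group $G\subset O(d)$ is closed, and $f$, $\alpha>0$ and $\beta\geq0$ are $G$-invariant. The maps $\nabla f,\alpha,\beta$ are locally Lipschitz and grow at most linearly.
\end{assumption}

\subsection{Walls and corners}

Let $m$ be the largest orbit dimension and put $\Sigma=\{x:\dim\mc O_x<m\}$. Points of $\Sigma$ are \emph{singular}, and the others are \emph{regular}.

Fix $p\in\Sigma$. Let $F$ be the space of $G_p$-fixed vectors in $(T_p\mc O_p)^\perp$, and let $F_\eps$ be its open $\eps$-ball. By the slice theorem~\cite{Bredon}, for small $\eps$ the map $(gp,z)\mapsto g(p+z)$ is a diffeomorphism from $\mc O_p\times F_\eps$ onto a submanifold $S$. Near $\mc O_p$, this is the stratum of points with stabilizer conjugate to $G_p$. Put
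\[
k=k(p)=m-\dim\mc O_p\geq1,\qquad c=c(p)=\operatorname{codim}S-k.
\]
The number $c$ is the codimension of $S/G$ in $\R^d/G$, and $c\geq1$ by Lemma~\ref{radial}. We call $p$ a \emph{wall point} if $c=1$ and a \emph{corner point} if $c\geq2$.

Let $N_y=(T_yS)^\perp$. A \emph{tube} at $p$ is the invariant tubular neighborhood
\[
U=\{y+w:\ y\in S,\ w\in N_y,\ |w|<\eps\}.
\]
We always take it so small that its closure lies in a larger tube. On $U$ we write $r=|w|$ and $\theta=w/r=\nabla r$, and we let $z$ be the $F$-coordinate of $y$. The functions $z$ and $r^2$ are smooth and invariant. Countably many of the manifolds $S$ cover $\Sigma$.

\subsection{Orbit volume and the two generators}

Let $v(x)$ be the product of the $m$ largest singular values of the map $\g\ni A\mapsto Ax$. Then $v^2$ is an invariant polynomial with zero set $\Sigma$; compare~\cite{Gor}. At regular points the coarea formula gives $\vol\mc O_x=v(x)\vol G/\vol G_x$. Thus $\vol\mc O$ is a constant multiple of $v$ on the principal orbits, which have full measure. We read $\nabla\log\vol\mc O$ as $\nabla\log v$ off $\Sigma$ and as $0$ on $\Sigma$. The generators of~\eqref{X} and~\eqref{Y} are
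\begin{align*}
\mc A\phi&=\tr\big((\alpha^2P+\beta^2Q)\nabla^2\phi\big)-\langle\nabla f,\nabla\phi\rangle,\\
\mc B\phi&=\alpha^2\Delta\phi-\langle\nabla f+(\alpha^2-\beta^2)\nabla\log\vol\mc O,\nabla\phi\rangle.
\end{align*}
The next fact combines Proposition~2 and Lemma~15 of~\cite{MSV}. Appendix~\ref{a:geometry} has a short proof.

\begin{prop}[Invariant functions]\label{generators}
If $\phi$ is $C^2$ and invariant, then $\tr(Q\nabla^2\phi)=\langle\nabla\log v,\nabla\phi\rangle$ off $\Sigma$. Hence $\mc A\phi=\mc B\phi$ off $\Sigma$.
\end{prop}

\subsection{Notions of solution}

All solutions are continuous and defined for all $t\geq0$. A weak solution is \emph{invariant} if the processes $X$ and $gX$ have the same law for every $g\in G$.

When $\beta$ vanishes on a wall, the drift of~\eqref{Y} need not be integrable along paths. We therefore test that equation on the domain
\[
\mc D=\{\phi\in C_c^\infty(\R^d):\ \mc B\phi\text{ is bounded}\}.
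\]
A \emph{generalized solution} of~\eqref{Y} is a continuous adapted process $Y$, on a filtered space with a Brownian motion $B$, such that
\begin{equation}\label{gen}
d\phi(Y_t)=\mc B\phi(Y_t)\,dt+\sqrt2\,\alpha(Y_t)\langle\nabla\phi(Y_t),dB_t\rangle\qquad\text{for all }\phi\in\mc D.
\end{equation}
Every ordinary weak solution is a generalized solution. By Proposition~\ref{generators}, $\mc D$ contains all invariant test functions.

Finally, put
\[
\Omega_0=\R^d\setminus\big(\Sigma\cap\supp(\alpha-\beta)\big).
\]
On this open set both equations have locally Lipschitz coefficients. An initial law is \emph{admissible} if it is carried by $\Omega_0$. Examples are all laws with a density and all point masses at regular points.

\section{Main result}\label{s:main}

\subsection{The equivalence and examples}

\begin{theorem}[Main result]\label{main}
Suppose Assumption~\ref{ass} holds, and start both equations from an admissible law $\mu$.
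\begin{enumerate}
\item[(i)] Equation~\eqref{Y} has a generalized solution $Y$, unique in law. Equation~\eqref{X} has a weak solution. For every weak solution $X$, the processes $(\mc O_{X_t})_{t\geq0}$ and $(\mc O_{Y_t})_{t\geq0}$ in $\R^d/G$ have the same law.
\item[(ii)] If $\mu$ is invariant, then~\eqref{X} has an invariant solution, and every invariant solution satisfies
\[
\mc L(X_t)=\mc L(Y_t)\qquad\text{for all }t\geq0.
\]
\item[(iii)] If $\beta>0$ at every wall point, then $Y$ is an ordinary weak solution and $X$ is unique in law. In particular, $X$ is invariant whenever $\mu$ is.
\item[(iv)] If $k\beta^2\geq\alpha^2$ at every wall point, then both equations have pathwise unique strong solutions. These avoid $\Sigma$ at all positive times.
\end{enumerate}
\end{theorem}

Under the hypotheses of~\cite[Theorem~3]{MSV}, every law is admissible and $\beta=\alpha$ on $\Sigma$. That theorem is therefore a special case of (ii)--(iv). No condition on $\beta$ is ever needed at corners. The threshold in (iv) is exact for every group.

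\begin{theorem}[Sharpness of the threshold]\label{sharp}
Suppose $\beta>0$ at every wall point and $k\beta^2<\alpha^2$ at some wall point. Then~\eqref{X} has no strong solution from any regular initial point.
\end{theorem}

\begin{example}[Rotations]
For $SO(d)$ acting on $\R^d$, $d\geq2$, the origin is a wall with $k=d-1$. If $f=0$, $\alpha=1$ and $\beta=0$, a solution moves along a line until it reaches the origin. It may then stay on that line, or switch to a fixed coordinate axis. The second choice shows that invariance of the solution cannot be dropped from~(ii).
\end{example}

\begin{example}[Symmetric matrices]
Let $O(n)$ act on symmetric matrices by conjugation. A matrix with eigenvalue multiplicities $n_i$ has $c=\sum_i(n_i-1)$. The wall points thus have exactly one double eigenvalue, and $k=1$. For constant coefficients, the whole regularizing range $\beta<\alpha$ lies below the threshold, and the equivalence holds through the eigenvalue collisions.
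\end{example}

\begin{example}[Matrix factorization]
Let $O(q)$ act on $M\in\R^{n\times q}$ from the right, so that $f$ is a function of $MM^\top$. At a matrix of rank $s$, the stabilizer $O(q-s)$ acts from the right on the normal space $\R^{(n-s)\times(q-s)}$ of the stratum. A wall occurs when this action is transitive on a sphere of positive dimension, that is, when $n-s=1$ and $q-s\geq2$. Hence there is a wall exactly when $q>n$, and then $k=q-n$. In the Bures--Wasserstein case $q=n$, part (iv) applies to every $\beta\geq0$.
\end{example}

\subsection{Fully projected noise and its equilibrium}

The next two results answer the question in~\cite[Section~3.2]{MSV}.

\begin{theorem}[Fully projected noise]\label{full}
Let $\beta\equiv0$ and fix a regular initial point. If there are no walls, both equations have pathwise unique strong solutions. If there is a wall, then~\eqref{X} has weak solutions with different laws, and~\eqref{Y} has no ordinary weak solution.
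\end{theorem}

Generalized solutions are therefore unavoidable in Theorem~\ref{main}(i).

\begin{corollary}[Equilibrium]\label{equilibrium}
Let $\alpha\equiv1$, let $\beta\geq0$ be constant, and suppose that
\[
\rho(dx)\propto(\vol\mc O_x)^{\beta^2-1}e^{-f(x)}\,dx
\]
can be normalized to a probability measure. Then $\rho$ is stationary for $Y$, and $\mc L(Y_t)\to\rho$ in total variation from every admissible law. Every invariant solution of~\eqref{X} with admissible initial law satisfies $\mc L(X_t)\to\rho$ in total variation, with equality at all times if $\mc L(X_0)=\rho$.
\end{corollary}

The pole of the density is always locally integrable. In particular, the bound $f(x)\geq\kappa|x|-C$ suffices for normalization (Appendix~\ref{a:equilibrium}).

\section{Proof overview: crossing a wall}\label{s:overview}

From now on a \emph{solution} $Z$ is a weak solution of~\eqref{X} or a generalized solution of~\eqref{Y}. We write $\mc G\in\{\mc A,\mc B\}$ for its generator.

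\subsection{Distance to a singular stratum}

The distance to a stratum behaves like a Bessel process of dimension $c+k\beta^2/\alpha^2$.

\begin{lemma}[Radial part]\label{radial}
We have $c\geq1$. At regular points of a tube, for every $C^2$ function $h$,
\begin{equation}\label{bessel}
\mc Gh(r)=\alpha^2h''(r)+\frac{(c-1)\alpha^2+k\beta^2+O(r)}{r}\,h'(r).
\end{equation}
\end{lemma}

In particular each $S$ has codimension $c+k\geq2$, so the regular set is connected.

\begin{lemma}[Visits to a stratum]\label{visits}
Let $Z$ be a solution and $U$ a tube at $p$.
\begin{enumerate}
\item[(a)] For $0<\delta\leq1$ we have $\E\int_0^T1_{\{Z_t\in U,\ r(Z_t)<\delta\}}dt\leq C(1+T)\delta$. Hence $Z$ spends zero time in $\Sigma$.
\item[(b)] If $c\alpha^2+k\beta^2\geq2\alpha^2$ on $S$, then $Z$ avoids $S$ at positive times.
\item[(c)] If $p$ is a wall point with $k\beta(p)^2<\alpha(p)^2$, then a generalized solution of~\eqref{Y} from any regular point hits $S$ with positive probability.
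\end{enumerate}
\end{lemma}

By (b), a solution that starts in the open invariant set
\[
\Omega=\Omega_0\cup\{\text{wall points at which }\beta^2<2\alpha^2\}
\]
never leaves it. So only walls have to be crossed.

\subsection{Uniqueness of the orbit and of the angle}

Near a wall the orbit is described by $(z,r)$. This pair solves a reflected SDE whose singular drift has a favorable sign.

\begin{prop}[Orbit process]\label{orbit}
For solutions starting in $\Omega$, the law of $(\mc O_{Z_t})_{t\geq0}$ depends only on the law of $\mc O_{Z_0}$. It is the same for the two equations.
\end{prop}

It remains to locate $Z$ within its orbit. We condition on the noise that drives $(z,r)$ and expand the conditional law by the Peter--Weyl theorem. Modes that depend on the normal direction $\theta$ are damped at a rate of order $r^{-2}$. The other modes have bounded coefficients. An energy that weights the first kind by a power of $r$ then satisfies Gronwall's inequality across the wall. The damping comes from noise along the orbit, which~\eqref{Y} has even when $\beta=0$.

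\begin{prop}[Uniqueness in law]\label{unique}
For initial laws on $\Omega$, generalized solutions of~\eqref{Y} are unique in law. The same holds for weak solutions of~\eqref{X} if $\beta>0$ at every wall point.
\end{prop}

\subsection{Existence and conclusion}

Let $X^j,Y^j$ solve the two equations with $\beta$ replaced by
\[
\beta_j=\chi(jv)\beta+(1-\chi(jv))\alpha,
\]
and let $\mc A_j,\mc B_j$ be their generators. The coefficients are locally Lipschitz on $\R^d$. There is no explosion because $\mc B_j|x|^2=\mc A_j|x|^2\leq C(1+|x|^2)$.

\begin{prop}[Existence]\label{exist}
Equation~\eqref{X} has a weak solution for every initial law. For initial laws on $\Omega$, the processes $Y^j$ converge in law to a generalized solution of~\eqref{Y}. It is an ordinary solution if $\beta>0$ at every wall point.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main}]
The coefficients are equivariant, so $(gZ,gB)$ is a solution whenever $(Z,B)$ is. Parts (i) and (iii) now follow from Propositions~\ref{orbit}--\ref{exist}.

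For (ii), multiplying any solution by an independent Haar-distributed element of $G$ gives an invariant solution. The process $Y$ is invariant by uniqueness. An invariant law on $\R^d$ is determined by its image in $\R^d/G$, so (i) gives the claim.

For (iv), Lemma~\ref{visits}(b) applies to every stratum. Solutions thus stay in $\Omega_0$, where the coefficients are locally Lipschitz, and so they are pathwise unique. We conclude by the Yamada--Watanabe theorem~\cite{Kurtz}: under weak existence and pathwise uniqueness, every solution is the same non-anticipating function of its initial value and its Brownian motion.
\end{proof}

\section{Discussion}

The volume penalty found in~\cite{MSV} survives the removal of the cutoff, and it determines the equilibrium even for fully projected noise. Walls affect whether the path is determined by the noise, or by the equation. They never make the law of the orbit process ambiguous, and the loss depends only on that process.

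We have not treated initial laws that charge $\Sigma\cap\supp(\alpha-\beta)$, or pathwise uniqueness for~\eqref{Y} below the threshold. Nor do we decide uniqueness in law for~\eqref{X} when $\beta$ vanishes at some wall points without vanishing identically, although Theorem~\ref{main}(i) and (ii) cover that case.

\begin{thebibliography}{MSV26}\small
\bibitem[AG13]{AG} R. Allez and A. Guionnet. A diffusive matrix model for invariant $\beta$-ensembles. \emph{Electron. J. Probab.} 18, 2013.
\bibitem[Bar82]{Barlow} M. T. Barlow. One-dimensional stochastic differential equations with no strong solution. \emph{J. London Math. Soc.} 26, 1982.
\bibitem[BK26]{BK} S. E. Boutiah and D. Kinzebulatov. Strong solutions of SDEs with critical discontinuities in diffusion coefficients. arXiv:2608.28528.
\bibitem[Bre72]{Bredon} G. E. Bredon. \emph{Introduction to Compact Transformation Groups}. Academic Press, 1972.
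\bibitem[Car90]{Carne} T. K. Carne. The geometry of shape spaces. \emph{Proc. London Math. Soc.} 61, 1990.
\bibitem[CEF91]{CEF} M. C. Cerutti, L. Escauriaza and E. B. Fabes. Uniqueness for some diffusions with discontinuous coefficients. \emph{Ann. Probab.} 19, 1991.
\bibitem[Che02]{Cherny} A. S. Cherny. On the uniqueness in law and the pathwise uniqueness for stochastic differential equations. \emph{Theory Probab. Appl.} 46, 2002.
\bibitem[CL97]{CL} E. C\'epa and D. L\'epingle. Diffusing particles with electrostatic repulsion. \emph{Probab. Theory Related Fields} 107, 1997.
\bibitem[CR22]{CR} A. M. G. Cox and B. A. Robinson. SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.
\bibitem[EK86]{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem[Gor10]{Gor} C. Gorodski. The discriminants associated to isotropy representations of symmetric spaces. arXiv:1008.1268.
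\bibitem[GT01]{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem[HIM23]{HIM} C.-P. Huang, D. Inauen and G. Menon. Motion by mean curvature and Dyson Brownian motion. \emph{Electron. Commun. Probab.} 28, 2023.
\bibitem[Kur14]{Kurtz} T. G. Kurtz. Weak and strong solutions of general stochastic models. \emph{Electron. Commun. Probab.} 19, 2014.
\bibitem[Le94]{Le} H. Le. Brownian motions on shape and size-and-shape spaces. \emph{J. Appl. Probab.} 31, 1994.
\bibitem[LR02]{LJR} Y. Le Jan and O. Raimond. Integration of Brownian vector fields. \emph{Ann. Probab.} 30, 2002.
\bibitem[MSV26]{MSV} G. Menon, A. J. Stromme and A. Vacher. On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257.
\bibitem[Nad97]{Nad} N. Nadirashvili. Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. \emph{Ann. Scuola Norm. Sup. Pisa} 24, 1997.
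\bibitem[Pau90]{Pauwels} E. J. Pauwels. Riemannian submersions of Brownian motions. \emph{Stochastics Stochastics Rep.} 29, 1990.
\bibitem[RR04]{RR} G. O. Roberts and J. S. Rosenthal. General state space Markov chains and MCMC algorithms. \emph{Probab. Surv.} 1, 2004.
\bibitem[Wal78]{Walsh} J. B. Walsh. A diffusion with a discontinuous local time. \emph{Ast\'erisque} 52--53, 1978.
\end{thebibliography}

\appendix

\section{Geometry of a tube}\label{a:geometry}

We call a vector at $x$ \emph{horizontal} if it is orthogonal to $T_x\mc O_x$. Gradients of invariant functions are horizontal.

\begin{proof}[Proof of Proposition~\ref{generators}]
For any orthonormal basis $(A_i)$ of $\g$,
\[
v(x)^2=\sum_{i_1<\dots<i_m}|A_{i_1}x\wedge\dots\wedge A_{i_m}x|^2.
\]
At a regular $x$, choose the basis so that $A_1x,\dots,A_mx$ are orthogonal and $A_ix=0$ for $i>m$. All terms but one vanish to second order at $x$, so
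\[
\langle\nabla\log v(x),u\rangle=\sum_{i\leq m}\frac{\langle A_iu,A_ix\rangle}{|A_ix|^2}.
\]
Differentiating $\nabla\phi(gx)=g\nabla\phi(x)$ in $g$ gives $\nabla^2\phi(x)A_ix=A_i\nabla\phi(x)$. Now take $u=\nabla\phi(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{radial}]
For $x=y+w\in U$,
\begin{equation}\label{split}
T_x\mc O_x=\g_yw+\g_y^\perp(y+w).
\end{equation}
The first summand lies in $N_y\cap w^\perp$. We have $|Ay|\geq\kappa|A|$ for $A\in\g_y^\perp$, uniformly in $y$. So the second summand has dimension $m-k$ and is within $O(r)$ of $T_y\mc O_y$, which is orthogonal to $N_y$. In a small tube the sum is therefore direct, and
\[
Q_x=Q_y+\Pi_{\g_yw}+O(r).
\]
If $x$ is regular, then $\dim\g_yw=k$. This forces $\dim N_y\geq k+1$, that is, $c\geq1$. Since $\nabla^2(r^2/2)=\Pi_{N_y}+O(r)$, at regular points we get
\begin{equation}\label{traces}
\tr\big(Q\nabla^2\tfrac{r^2}2\big)=k+O(r),\qquad \tr\big(P\nabla^2\tfrac{r^2}2\big)=c+O(r).
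\end{equation}
As $\nabla r$ is a horizontal unit vector, the chain rule gives~\eqref{bessel} for $\mc A$. Proposition~\ref{generators} gives it for $\mc B$.
\end{proof}

Now let $p$ be a wall point and $l=\dim F$. Put
\[
\mc M=\{(y,\theta):y\in\mc O_p,\ \theta\in N_y,\ |\theta|=1\}.
\]
This is a bundle of round $k$-spheres over $\mc O_p$. Let $\Delta_0$ be the Laplacian along its fibers. Normal parallel transport along the segments $t\mapsto g(p+tz)$ is isometric and equivariant. It gives an equivariant identification
\[
U\setminus S\cong\mc M\times F_\eps\times(0,\eps),
\]
through which we regard functions on $\mc M$ as functions on $U\setminus S$. Let $\gamma$ be the noise strength along orbits: $\gamma=\beta$ if $\mc G=\mc A$, and $\gamma=\alpha$ if $\mc G=\mc B$.

\begin{lemma}[Structure near a wall]\label{wall}\
\begin{enumerate}
\item[(a)] The group $G$ is transitive on $\mc M$, and $U\cap\Sigma=S$. The matrix $Q_{y+r\theta}$ extends smoothly in $(y,\theta,r)$ to $r=0$, with value $Q_y+\Pi_{N_y\cap\theta^\perp}$.
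\item[(b)] There are smooth equivariant fields $E_1,\dots,E_l$ on $U$, tangent to $S$, which together with $E_0=\nabla r$ form an orthonormal horizontal frame on $U\setminus S$.
\item[(c)] On $U\setminus S$ we have $\mc Gz=b(z,r)$ and $\mc Gr=k\beta^2/r+b_0(z,r)$, with $b,b_0$ Lipschitz up to $r=0$. Also $\nabla\log v=kE_0/r+O(1)$.
\item[(d)] For $\phi\in C^\infty(\mc M)$,
\[
E_0\phi=0,\qquad E_i\phi=O(1),\qquad \mc G\phi=\gamma^2r^{-2}\Delta_0\phi+O(r^{-1}).
\]
If $\Delta_0\phi=0$, then $\phi$ extends smoothly to $U$ and $\mc G\phi=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the last proof and the identification above, $G_p$ has a $k$-dimensional orbit in the unit sphere of $N_p$. That sphere is connected and has dimension $k$, so the orbit fills it. Hence $G$ is transitive on $\mc M$. For $r>0$, \eqref{split} becomes $(N_y\cap\theta^\perp)\oplus\g_y^\perp(y+r\theta)$. This is an $m$-dimensional space depending smoothly on $(y,\theta,r)$, also at $r=0$.

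(b) Apply Gram--Schmidt to $\nabla z_1,\dots,\nabla z_l$. These fields are orthogonal to $N_y$ because $z$ is constant on normal fibers. The horizontal space has dimension $d-m=l+1$.

(c) By (a), the traces of $\nabla^2z_i$ and $\nabla^2(r^2/2)$ against $P$ and $Q$ are smooth in $(z,r)$ up to $r=0$. By~\eqref{traces}, $\tr(P\nabla^2r)$ and $\tr(Q\nabla^2r)-k/r$ are quotients by $r$ of smooth functions vanishing at $r=0$, so they are smooth too. This gives $b$ and $b_0$. Proposition~\ref{generators}, applied to $r$ and the $z_i$, gives the components of the horizontal vector $\nabla\log v$.

(d) Use a local orthonormal frame of the normal bundle to view $w$ as a coordinate in $\R^{k+1}$. Then $\phi$ is a smooth function of $(y,w/|w|)$. So $E_0\phi=0$, and a derivative of $\phi$ containing $n$ derivatives in $w$ is $O(r^{-n})$. For $i\geq1$, tangency to $S$ gives $E_iw=O(r)$, whence $E_i\phi=O(1)$. By (b) and (c), the first-order terms of $\mc G\phi$ are bounded.

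Up to $O(r^{-1})$, the Hessian of $\phi$ is that of its restriction to $y+N_y$. This restriction is homogeneous of degree zero. By (a), both $\Delta\phi$ and $\tr(Q\nabla^2\phi)$ therefore equal $r^{-2}\Delta_0\phi+O(r^{-1})$. Finally, if $\Delta_0\phi=0$, then $\phi$ depends only on $y$, so its Hessian is bounded.
\end{proof}

\section{Proof of Lemma~\ref{visits}}

(a) Let $r_\delta=(r^2+\delta^2)^{1/2}$. On $S$, let $\theta$ denote any unit normal vector. At every point of a tube, $\theta$ is horizontal and
\[
\nabla^2r_\delta=r_\delta^{-1}\big(\Pi_{N_y}-r^2r_\delta^{-2}\theta\theta^\top+O(r)\big)\succeq\delta^2r_\delta^{-3}\theta\theta^\top-CI.
\]
On invariant functions $\mc G$ equals $\mc A$, except that $\mc B=\alpha^2\Delta-\langle\nabla f,\nabla\cdot\rangle$ on $\Sigma$. Let $\zeta\geq0$ be an invariant cutoff, equal to $1$ on $U$ and supported in a larger tube. Since $|\nabla r_\delta|\leq1$, we get everywhere
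\[
\mc G(\zeta r_\delta)\geq\kappa\delta^{-1}1_{U\cap\{r<\delta\}}-C.
\]
It\^o's formula proves (a). The constants depend on $\beta$ only through a local upper bound.

(b) By the Lipschitz property, the numerator in~\eqref{bessel} is at least $\alpha^2(1-Cr)$. Choose $h$ with $h'=e^{Cr}/r$. Then $\mc Gh(r)\geq0$ at regular points. By (a), $h(r(Z))$ is a local submartingale while $Z$ is in $U\setminus S$. It is bounded above, so it cannot tend to $h(0+)=-\infty$. Thus $Z$ cannot pass from $U\setminus S$ to $S$ within $U$. By (a) and continuity, a visit to $S$ at a positive time would require such a passage starting at a rational time.

(c) Fix $a>0$ with $k\beta(p)^2<(1-a)\alpha(p)^2$. In a small tube, \eqref{bessel} gives
\begin{equation}\label{super}
\mc Gr^a\leq-\kappa r^{a-2}.
\end{equation}
After shrinking the tube again, $h=r^a+|z|^2$ satisfies $\mc Gh\leq-1$ on $U\setminus S$. Let $h_0=\min_{\partial U}h>0$. From a point of $U\setminus S$ with $h<h_0/2$, the solution leaves $U\setminus S$ in finite time. By optional stopping, it leaves through $S$ with probability at least $1/2$. On the connected regular set, $Y$ is a nondegenerate diffusion with locally Lipschitz coefficients. It therefore reaches the open set $\{h<h_0/2\}\setminus S$ with positive probability. \qed

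\section{Proofs of uniqueness}

We use the standard restart argument~\cite[Theorem~4.4.2 and Section~4.6]{EK}. Suppose two solutions agree in law up to a stopping time of the path. Weight both by the same bounded nonnegative functional of that initial segment, normalize, and shift time. The results are two solutions with the same initial law. The same applies to orbit paths.

This has two consequences. First, if the one-time marginals of a stopped solution are determined by its initial law, for all initial laws, then so is its law as a process. Second, uniqueness is local. Indeed, take a locally finite cover of $\Omega$ by invariant open sets $U_i'\Subset U_i$, and restart at each exit from $U_i$, where $i$ is the first index with the current point in $U_i'$. The restart times tend to infinity because paths are continuous in $\Omega$.

So we work in a small invariant neighborhood $U$ of a point $p\in\Omega$, and stop at the exit time $\tau$. Test functions are multiplied by an invariant cutoff equal to $1$ near $\overline U$.

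\subsection{Proof of Proposition~\ref{orbit}}

\emph{Points of $\Omega_0$.} Let $U\Subset\Omega_0$ be a small metric neighborhood of $\mc O_p$, which has smooth boundary. On $\overline U$ the operator $\mc B$ is uniformly elliptic with Lipschitz coefficients. For $\lambda>0$ and smooth invariant $\phi$, the problem
\[
(\lambda-\mc B)u=\phi\ \text{ in }U,\qquad u=\phi/\lambda\ \text{ on }\partial U
\]
thus has a unique solution in $C^2(\overline U)$~\cite[Theorem~6.14]{GT}. It is invariant by uniqueness, so $\mc Au=\mc Bu$. For either equation, It\^o's formula gives
\[
\E\int_0^\infty e^{-\lambda t}\phi(Z_{t\wedge\tau})\,dt=\E u(Z_0).
\]
This determines the marginals of the stopped orbit process.

\emph{Wall points.} Let $U$ be a tube, and write $z_t,r_t$ for $z(Z_t),r(Z_t)$. For $0\leq i\leq l$ put $dW^i=\langle E_i(Z),dB\rangle$, replacing the frame by constant orthonormal vectors on $S$ and after $\tau$. Then $W$ is a Brownian motion. We claim that, up to $\tau$,
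\begin{equation}\label{quotient}
\begin{aligned}
dz&=b\,dt+\sqrt2\,\alpha\sum_{i\geq1}(E_iz)\,dW^i,\\
dr&=\big(k\beta^2/r+b_0\big)dt+\sqrt2\,\alpha\,dW^0+d\ell,
\end{aligned}
\end{equation}
where $\ell$ is continuous, nondecreasing, and grows only when $r=0$.

The first line is It\^o's formula. For the second, apply It\^o's formula to the smooth invariant function $h_\delta(r)=\int_0^r\chi(s/\delta)\,ds$. Since $h_\delta''\geq0$, taking expectations and letting $\delta\to0$ gives
\begin{equation}\label{integrable}
\E\int_0^{t\wedge\tau}\frac{\beta(Z_s)^2}{r_s}\,ds<\infty.
\end{equation}
By this and Lemma~\ref{visits}(a), all terms not involving $h_\delta''$ converge, locally uniformly in probability. Hence so does the remaining term, and its limit
\begin{equation}\label{loctime}
\ell_t=\lim_{\delta\to0}\int_0^{t\wedge\tau}\alpha(Z_s)^2h_\delta''(r_s)\,ds
\end{equation}
has the stated properties.

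Take two solutions of~\eqref{quotient} with the same $W$ and the same initial value, and mark the second with primes. Then $(r-r')(d\ell-d\ell')\leq0$. For almost every time,
\[
(r-r')\Big(\frac{\beta^2}{r}-\frac{\beta'^2}{r'}\Big)=\beta^2+\beta'^2-\beta^2\frac{r'}r-\beta'^2\frac r{r'}\leq(\beta-\beta')^2.
\]
The function $\beta$ and all the other coefficients are Lipschitz in $(z,r)$. Gronwall's inequality for $\E(|z-z'|^2+|r-r'|^2)$ gives pathwise uniqueness. By the Yamada--Watanabe theorem, the stopped pair $(z,r)$ is a fixed non-anticipating function of $(z_0,r_0,W)$, the same for both equations. By Lemma~\ref{wall}(a), $(z,r)$ determines the orbit. \qed

\subsection{Proof of Proposition~\ref{unique}}

Local uniqueness in $\Omega_0$ is classical, so let $p\in\Omega$ be a wall point. In both cases of the proposition, $\beta(p)^2<2\gamma(p)^2$. Choose $a\in(1,2)$ close to $1$ and a tube on which
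\begin{equation}\label{damping}
a(a-1)\alpha^2+ak\beta^2-2k\gamma^2\leq-\kappa.
\end{equation}

\emph{Angular modes.} The space $\mc M$ is homogeneous. By the Peter--Weyl theorem, the isotypic components of $L^2(\mc M)$ are finite-dimensional spaces of smooth functions, and their span is dense in $C(\mc M)$. Fix one component. It is preserved by $\Delta_0$ and, for fixed $(z,r)$, by $\mc G$ and the $E_i$, because these operators commute with $G$.

Choose a basis of the component consisting of eigenfunctions of $\Delta_0$, and arrange it as a vector $\psi=(\psi^0,\psi^1)$. Here $\psi^0$ has eigenvalue zero, and the entries of $\psi^1$ have eigenvalues at most $-k$. Set $\psi^1=0$ on $S$. Let $\Lambda$ be the diagonal matrix of eigenvalues. Lemma~\ref{wall}(d) gives matrices $A,C_i$, depending on $(z,r)$, with
\[
\mc G\psi=A\psi,\qquad \sqrt2\,\alpha E_i\psi=C_i\psi,\qquad A=\gamma^2r^{-2}\Lambda+O(r^{-1}).
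\]
Moreover $C_0=0$, the $C_i$ are bounded, and the rows of $A$ belonging to $\psi^0$ are bounded.

\emph{Conditioning.} Let $Z,Z'$ solve the same equation with the same initial law. Let $\mc W_t$ be generated by $Z_0$ and $(W_s)_{s\leq t}$. By the previous proof, $\tau$ is a stopping time of this filtration and the stopped pair $(z,r)$ is adapted to it. Regard $\E[\psi(Z_{t\wedge\tau})\mid\mc W_t]$ as a function of $(Z_0,W)$, and do the same for $Z'$. The two functions live on the same probability space, with the same $(z,r,\tau)$. Their difference $\eta=(\eta^0,\eta^1)$ is bounded, and $\eta_0=0$.

It\^o's formula applies to $\psi^0$, and to $h(r)\psi$ when $h$ is smooth and vanishes near zero. Indeed, after the cutoff these functions lie in $\mc D$. The martingale part is an integral against $W$ plus an integral against $Q\,dB$. The latter is orthogonal to $W$, so its conditional expectation given $\mc W_t$ is zero by martingale representation. Conditioning passes inside the integrals against $dt$ and $dW$. Therefore, up to $\tau$,
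\begin{equation}\label{filter}
d\eta=A\eta\,dt+\sum_{i\geq1}C_i\eta\,dW^i.
\end{equation}
The rows for $\eta^0$ hold at all times. The other rows hold on $\{r>0\}$, in the sense that each $h(r)\eta$ has the differential given by the product rule.

\emph{Energy estimate.} Apply It\^o's formula to $|\eta^0|^2+\chi(r/\delta)r^a|\eta^1|^2$. There is no covariation between $r$ and $\eta$ because $C_0=0$. The drift is bounded in absolute value by $Cr^{a-2}$, uniformly in $\delta$. Since $a-2>-1$, Lemma~\ref{visits}(a) gives $\E\int_0^{t\wedge\tau}r^{a-2}ds<\infty$. We may thus let $\delta\to0$.

Put $\Theta=|\eta^0|^2+r^a|\eta^1|^2$. By~\eqref{bessel}, \eqref{damping} and~\eqref{filter},
\[
\E\Theta_{t\wedge\tau}\leq\E\int_0^{t\wedge\tau}\big(C|\eta|^2-\kappa r^{a-2}|\eta^1|^2\big)ds\leq C'\int_0^t\E\Theta_{s\wedge\tau}\,ds.
\]
The last step uses $C-\kappa r^{a-2}\leq C'r^a$, which holds because $a<2$. Hence $\eta^0=0$, and $\eta^1=0$ on $\{r>0\}$.

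A point with $r>0$ is determined by $(z,r)$ and its position in $\mc M$. A point with $r=0$ is determined by $z$ and its position in $\mc O_p$. As the component varies, the entries of $\psi$ span a dense subspace of $C(\mc M)$, and those of $\psi^0$ span a dense subspace of $C(\mc O_p)$. So the two stopped solutions have the same one-time marginals. \qed

\section{Proof of existence}

The small jumps allowed in the next lemma are needed in Appendix~\ref{a:failure}.

\begin{lemma}[Limits of solutions]\label{closure}
Suppose processes $\tilde X^j$, with a fixed initial law, satisfy
\[
d\tilde X^j=-\nabla f(\tilde X^j)\,dt+\sqrt2\,(\alpha P+\tilde\beta_jQ)(\tilde X^j)\,dB^j+dJ^j.
\]
Here $\tilde\beta_j$ is $\beta_j$ or $\beta$, and $J^j$ is an adapted step process whose expected total variation tends to zero. Then $(\tilde X^j,B^j)$ is tight, and every limit is a weak solution of~\eqref{X}. The same holds for pairs driven by one Brownian motion.
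\end{lemma}

\begin{proof}
Linear growth gives tightness, with continuous limits. The functions $\zeta r_\delta$ are Lipschitz uniformly in $\delta$, so the jumps add a bounded term in the proof of Lemma~\ref{visits}(a). That estimate therefore holds uniformly in $j$. By Fatou's lemma it passes to any limit, which thus spends zero time in $\Sigma$. Off $\Sigma$ the coefficients are continuous and converge locally uniformly. In a Skorokhod representation they hence converge along the paths for almost every time. By localization and bounded convergence, the limit solves the joint martingale problem for the solution and its Brownian motion. The argument for pairs is identical.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exist}]
Lemma~\ref{closure} with $\tilde X^j=X^j$ gives a solution $X$. Now let the initial law be carried by $\Omega$. By Proposition~\ref{orbit} for $\beta_j$, the orbit processes of $X^j$ and $Y^j$ have the same law. By the same proposition for $\beta$, they converge in law to the orbit process of $X$, which stays in $\Omega/G$. So, given $T$ and $\eps$, there is a compact $K\subset\Omega$ that contains $Y^j_{[0,T]}$ with probability at least $1-\eps$ for all large $j$.

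For $\phi\in\mc D$, the functions $\mc B_j\phi$ are uniformly bounded, since $|\alpha^2-\beta_j^2|\leq|\alpha^2-\beta^2|$. Thus the processes $\phi(Y^j)$ are tight. Also $\mc D$ separates the points of $\Omega$. It contains the invariant test functions and $C_c^\infty(\Omega_0)$. By Lemma~\ref{wall}(c), it also contains smooth functions of $y$ times an invariant cutoff in a wall tube. By compactness, finitely many elements of $\mc D$ uniformly separate all pairs in $K$ at distance at least any given positive number. This controls the modulus of continuity of $Y^j$, so $(Y^j,B)$ is tight.

Any limit has the orbit law of $X$, and so spends zero time in $\Sigma$. By bounded convergence, the martingales $\phi(Y^j)-\int\mc B_j\phi(Y^j)\,ds$, their quadratic variations and their covariations with $B$ pass to the limit. This proves~\eqref{gen}. Proposition~\ref{unique} gives convergence of the whole sequence.

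Finally let $\beta>0$ on the walls. By~\eqref{integrable}, Lemma~\ref{wall}(c) and restarting, $1/r$ and the drift are locally integrable along $Y$ in each wall tube. For $\phi\in C_c^\infty(U)$ put
\[
\phi_\delta(y+w)=\phi\big(y+\chi(r/\delta)w\big).
\]
For small $\delta$ these functions lie in $\mc D$, equal $\phi$ for $r\geq2\delta$, and converge uniformly to $\phi$. They satisfy $|\nabla\phi_\delta|\leq C$ and $|\mc B\phi_\delta|\leq C/r$. Dominated convergence gives~\eqref{gen} for $\phi$. A partition of unity extends it to $C_c^\infty(\Omega)$, so $Y$ is an ordinary solution.
\end{proof}

\section{Proofs of the converse statements}\label{a:failure}

In both proofs, $p$ is a wall point with $k\beta^2<\alpha^2$ on $\overline S$. We take a solution $X$ from the given regular point and let $T$ be its hitting time of $\overline S$. By Lemma~\ref{visits}(c) and Theorem~\ref{main}(i), $T$ is finite with positive probability.

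\subsection{Proof of Theorem~\ref{full}}

Without walls, Theorem~\ref{main}(iv) applies. Suppose there is a wall.

\emph{No ordinary solution of~\eqref{Y}.} Restart $Y$ when it hits $\overline S$. On the event that $\int_0^tds/r_s<\infty$ for some $t\in(0,\tau)$, we have $\ell_t=0$. This follows from~\eqref{loctime}, since $h_\delta''\leq Cr^{-1}1_{\{0<r\leq2\delta\}}$. By~\eqref{quotient}, on $[0,t]$ the process $r$ then equals a nondegenerate stochastic integral plus a bounded drift, started at zero. Such a process almost surely takes negative values immediately, so the event is null. By Lemma~\ref{wall}(c), the drift of $Y$ is not integrable after the hitting time.

\emph{Non-uniqueness for~\eqref{X}.} In a wall tube, off $S$, we have $\nabla_{E_0}E_0=0$, and hence
\[
\mc A=\alpha^2\sum_{i=0}^lE_i^2-H,\qquad H=\nabla f+\alpha^2\sum_{i\geq1}\nabla_{E_i}E_i.
\]
The field $H$ is Lipschitz on $U$. It is also horizontal: differentiating $\langle E_i,Ax\rangle=0$ along $E_i$ gives $\langle\nabla_{E_i}E_i,Ax\rangle=-\langle E_i,AE_i\rangle=0$ for $A\in\g$.

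Now let $r$ take both signs. Put
\[
\hat U=\{(y,\theta,r):y\in S,\ \theta\in N_y,\ |\theta|=1,\ |r|<\eps\},\qquad \Psi(y,\theta,r)=y+r\theta.
\]
For $i\geq1$, the field $E_i$ lifts to a smooth field $\hat E_i$ on $\hat U$, since its $w$-component vanishes on $S$ and so is divisible by $r$. Off $\{r=0\}$, the operator $\mc A$ lifts to
\[
\hat{\mc A}=\alpha^2\Big(\partial_r^2+\sum_{i\geq1}\hat E_i^2\Big)-\langle H,\theta\rangle\partial_r-\sum_{i\geq1}\langle H,E_i\rangle\hat E_i.
\]
This is the generator of an SDE with locally Lipschitz coefficients on all of $\hat U$. Its solution spends zero time in $\{r=0\}$, by the occupation time formula. Its image under $\Psi$ therefore solves the martingale problem for $\mc A$, and is a weak solution of~\eqref{X}, until it leaves $U$. Continue it by Proposition~\ref{exist}.

If the lift starts at $(y,\theta,0)$, the image starts at $y$. The line spanned by its normal component tends to $\R\theta$ as $t\downarrow0$ along times off $S$. Since $\dim N_y\geq2$, we can choose orthogonal unit normals $\theta_1(y),\theta_2(y)$ measurably in $y$. Continuing $X$ after $T$ with these two choices gives solutions with different laws. \qed

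\subsection{Proof of Theorem~\ref{sharp}}

Choose $q\in\overline S$ in the support of the law of $X_T$ on $\{T<\infty\}$. Put $\alpha_0=\alpha(q)$ and $\beta_0=\beta(q)$, and fix $a\in(0,1)$ with $0<k\beta_0^2<(1-a)\alpha_0^2$. For $w,w'\in\R^{k+1}$ with directions $\theta,\theta'$, set
\[
s(\theta)=\beta_0I+(\alpha_0-\beta_0)\theta\theta^\top,\qquad R^2=|w|^2+|w-w'|^2.
\]
The direction of a zero vector is an arbitrary unit vector. To leading order, the normal components of two solutions with the same noise have generator
\[
\mc H\Phi=\sum_{i=1}^{k+1}\nabla^2\Phi[\xi_i,\xi_i],\qquad \xi_i=(s(\theta)e_i,s(\theta')e_i).
\]

\begin{lemma}[A Lyapunov function for pairs]\label{lyap}
There is a function $\Phi(w,w')$, smooth off the origin and homogeneous of degree $a$, such that $\mc H\Phi\geq\kappa R^{a-2}$ and $\Phi(0,e_1)>0$.
\end{lemma}

\begin{proof}
By homogeneity we work on the compact set $K$ of quadruples $(w,w',\theta,\theta')$ with $R=1$. Let $D=s(\theta)-s(\theta')$, and write $\|D\|$ for its operator norm.

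On $K_0=\{w=w'\}$ we have $\mc H(-R^a)=a((1-a)\alpha_0^2-k\beta_0^2)>0$. On the larger set $K_1=\{D=0\}$, the vectors $w,w'$ are parallel, and
\[
\mc H\big(|w\wedge w'|^2R^{a-4}\big)=2\sum_i|s(\theta)e_i\wedge(w'-w)|^2=2k\beta_0^2|w-w'|^2.
\]
This vanishes only on $K_0$. By compactness, for large $C_1$ the function $\Phi_1=-R^a+C_1|w\wedge w'|^2R^{a-4}$ has $\mc H\Phi_1>0$ on $K_1$. By compactness again, $\mc H\Phi_1+C_2a^2\|D\|^2>0$ on $K$ for some $C_2>1$.

For $0<\eta\leq1$ let $u=(w-w',\eta w)$, so that $\eta\leq|u|\leq1$ on $K$. The matrix $D$ is symmetric, traceless and of rank at most two. Its squared Frobenius norm is therefore $2\|D\|^2$. Hence
\[
\mc H|u|^a\geq a|u|^{a-2}\big(2\|D\|^2-(2-a)(\|D\|^2+\eta^2\alpha_0^2)\big)\geq a^2\|D\|^2-2\alpha_0^2\eta^a.
\]
Take $\Phi=\Phi_1+C_2|u|^a$ with $\eta$ small. Then $\mc H\Phi>0$ on $K$, and $\Phi(0,e_1)=C_2-1>0$.
\end{proof}

Trivialize the normal bundle near $q$ by an orthonormal frame. Let $V$ be a small neighborhood of $q$ that is a product of balls in the coordinates $(y,w)$. For a solution in $V$, the process $w(X)$ has bounded drift. By Lemma~\ref{wall}(a), its noise matrix differs from $\sqrt2\,s(\theta)\Pi_{N_q}$ by an error that tends to zero uniformly as $V$ shrinks. So we can fix $V$ such that~\eqref{super} holds there, and such that for any two solutions in $V$ with the same noise, $\Phi(w(X),w(X'))$ has drift at least $\kappa R^{a-2}$ while $R>0$. Such pairs exist for every joint initial law, by Lemma~\ref{closure}.

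\emph{Perturbed pairs.} Let $\nu$ be the law of $X_T$ given $\{T<\infty,\ X_T\in V\}$. Start a pair at a common point with law $\nu$. Let $\sigma$ be the minimum of $1$ and the first time either member leaves $V$. Choose $L>1$ with $L^a\Phi(0,e_1)\geq1+\sup_{R\leq1}|\Phi|$.

Fix a small $\delta>0$. Whenever $R\leq\delta$ before $\sigma$, move $(w,w')$ to $(0,L\delta e_1)$, keep $y,y'$ fixed, and continue with a new pair of solutions. Each jump has size $O(\delta)$ and increases $\Phi$ by at least $\delta^a$. Let $n_\delta$ be the number of jumps. Apply It\^o's formula up to the earlier of $\sigma$ and the $n$th jump, and let $n\to\infty$. Since $\Phi$ is bounded on $V\times V$,
\[
\delta^a\,\E n_\delta+\kappa\,\E\int_0^\sigma R^{a-2}dt\leq C.
\]
The expected total size of the jumps is therefore $O(\delta^{1-a})$.

\emph{The limit is off the diagonal.} By Lemma~\ref{closure}, a limit as $\delta\to0$ is a pair $X,X'$ of solutions with the same initial point and the same noise. Exit times from open sets are lower semicontinuous, so Fatou's lemma gives $\E\int_0^\sigma R^{a-2}dt<\infty$ for this pair.

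Suppose $X=X'$ almost surely, so that $R=r(X)$. Apply It\^o's formula to $(r^2+\eta^2)^{a/2}$, whose image under $\mc A$ is bounded by $Cr^{a-2}$. Letting $\eta\to0$ and using $r(X_0)=0$, $\sigma>0$ and~\eqref{super}, we obtain
\[
0\leq\E\,r(X_\sigma)^a=\E\int_0^\sigma\mc Ar^a(X_t)\,dt<0.
\]
So $X\neq X'$ with positive probability.

Disintegrate this pair over its initial point and attach it at time $T$ on $\{T<\infty,\ X_T\in V\}$. Elsewhere let the two solutions coincide. This shows that pathwise uniqueness fails from the original regular point. By Cherny's theorem~\cite{Cherny}, uniqueness in law together with the existence of a strong solution implies pathwise uniqueness. Uniqueness in law holds by Theorem~\ref{main}(iii), so no strong solution exists. \qed

\section{Proof of Corollary~\ref{equilibrium}}\label{a:equilibrium}

By Propositions~\ref{unique} and~\ref{exist}, $Y$ is a Markov process on $\Omega$. Its kernels $\mathsf P_t(x,\cdot)$ are the weak limits of the kernels $\mathsf P^j_t(x,\cdot)$ of $Y^j$.

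\emph{Stationarity.} Here $\beta_j$ is a function of $v$, as in~\cite[Corollary~7]{MSV}. So $Y^j$ is the Langevin diffusion with potential $f+u_j(v)$, where $u_j'(v)=(1-\beta_j^2)/v$. Normalize $u_j$ to equal $(1-\beta^2)\log v$ for $v\geq2/j$. Since $\beta_j$ lies between $\beta$ and $1$, we have $e^{-u_j(v)}\leq C+v^{\beta^2-1}$, which is locally integrable. The process $Y^j$ is symmetric for the measure $e^{-f-u_j(v)}dx$. For $0\leq\phi\in C_c(\R^d)$ this gives
\[
\int(\mathsf P^j_t\phi)\,e^{-f-u_j(v)}dx\leq\int\phi\,e^{-f-u_j(v)}dx.
\]
Fatou's lemma on the left and dominated convergence on the right give $\rho\mathsf P_t\leq\rho$. Both sides have mass one, so they are equal.

\emph{Convergence.} The open set $\Omega_0$ is connected and has full measure. By Girsanov's theorem on relatively compact subdomains, the kernel of $Y$ killed on leaving $\Omega_0$ is equivalent to Lebesgue measure at each positive time. With Lemma~\ref{visits}(a), it follows that $\mathsf P_1(x,A)>0$ for all $x\in\Omega$ whenever $\rho(A)>0$. The chain $\mathsf P_1$ is thus irreducible and aperiodic, with stationary law $\rho$. Such a chain converges in total variation from $\rho$-almost every point~\cite[Theorem~4]{RR}. The distance to $\rho$ is nonincreasing in time, so $Y$ converges from every absolutely continuous law.

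For an admissible initial law, the singular part of $\mc L(Y_s)$ has mass at most the probability of leaving $\Omega_0$ by time $s$. This tends to zero as $s\downarrow0$, which proves convergence in general. The statements about $X$ follow from Theorem~\ref{main}(ii).

\emph{Normalization.} Let $N=(T_x\mc O_x)^\perp$ for a regular $x$. This subspace meets every orbit, at a maximizer of $\langle\cdot,x\rangle$. It has the same dimension as $\R^d/G$, and the quotient map is $1$-Lipschitz. For invariant $h\geq0$, the coarea formula on the principal orbits therefore gives
\[
\int_{\R^d}\frac{h}{\vol\mc O}\,dx=\int_{\R^d/G}h\leq\int_Nh.
\]
Taking $h$ to be the indicator of a centered ball proves local integrability. Taking $h=v^{\beta^2}e^{-f}$ shows that $\rho$ can be normalized whenever $f(x)\geq\kappa|x|-C$. \qed

\end{document}
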